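\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\J}{\mathbf{J}}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of generic identifiability\\ for stationary VAR(1) models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable first-order vector autoregression with equal error variances has a stationary covariance matrix, and one may ask what this matrix reveals about the graph of interactions. Liu gave criteria for generic identifiability of the graph in terms of its maximal classes, and found the dimension of the model when there are no reciprocal edges. We give short proofs of these theorems in their full generality. The identifiability criteria follow from the vanishing of one covariance entry, without any Jacobian or matroid. The dimension formula follows from one linear matrix equation, without computing a determinant. The key observation is that, at a singular interaction matrix, a perturbation that preserves the covariance to first order must also preserve the error variance to first order.
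\end{abstract}

\section{Introduction}

\paragraph{VAR(1) model.}
Let $(X_t)$ be a process in $\R^n$ that obeys
\[
X_t=\Lambda^TX_{t-1}+\epsilon_t .
\]
Here $\Lambda=(\lambda_{ij})$ is a real matrix, and the errors are independent, identically distributed and centered, with covariance $\omega I$ for some $\omega>0$. When the spectral radius $\rho(\Lambda)$ is less than $1$, the stationary covariance $\Sigma=(\sigma_{ij})$ is the solution of
\begin{equation}\label{eq:lyap}
\Sigma-\Lambda^T\Sigma\Lambda=\omega I .
\end{equation}

\paragraph{Problem statement.}
A directed graph $G$ on $[n]=\{1,\dots,n\}$ specifies which entries of $\Lambda$ may be non-zero. All graphs below are \emph{reflexive}: every node has a loop. Directed cycles are allowed. The question is when two graphs can be told apart from $\Sigma$, outside a set of lower dimension.

\paragraph{Motivation.}
The question arises when a system is observed once at many sites instead of being followed through time, as in many ecological surveys \cite{Liu}. The known answers can be read off the graph, but their proofs involve long matrix calculations. Our aim is to make the proofs as easy to check as the criteria.

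\paragraph{Related work.}
Young, Yeung and Raftery \cite{YYR} studied the recovery of $\Lambda$ from equilibrium samples. The theorems proved here are due to Liu \cite[Theorems~3, 4 and~5]{Liu}, and we know of no other proof of them. Liu obtains the two identifiability criteria by the matroid method of \cite{HS,DHW}. This requires a Kronecker product formula for the Jacobian, a non-cancellation lemma for infinite series, and the zero patterns of $\Sigma$, of $\Sigma\Lambda$ and of the Jacobian columns. For the dimension, Liu forms Schur complements whose entries are built from $2\times2$ minors of $\Sigma\Lambda$. The argument ends with a determinant for each of two graphs on three nodes, to be evaluated at a numerical point.

Recke et al.\ \cite{Recke} have since studied parameter identifiability with non-Gaussian errors. They prove a trek rule and use it to interpret maximal classes \cite[Proposition~3.2 and Remark~3.6]{Recke}. For linear structural equation models, the dimension of a simple graph is found in \cite[Lemmas~5 and~6]{ADDOW} by differentiating the defining equation and evaluating at a diagonal point; see also \cite[Theorem~3.4]{DHW}. We borrow that step. In the VAR(1) model it can fall short by one, because at a diagonal point a change in $\omega$ can be offset by changes in the loops.

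\paragraph{Our contribution.}
The contribution lies in the proofs.
\begin{enumerate}
\item \textbf{Identifiability without derivatives.} We apply the standard vanishing polynomial criterion \cite[Proposition~16.1.12]{Sul} to a single coordinate $\sigma_{ij}$. One inequality then gives both of Liu's criteria.
\item \textbf{Dimension without determinants.} We keep Liu's idea of isolating three nodes by a block diagonal matrix. The new step is to treat these nodes at a \emph{singular} matrix $\Lambda$, where the variation of $\omega$ is eliminated in one line. This handles both three-node graphs at once, and no Schur complement is needed.
\end{enumerate}
No result of \cite{Liu} is assumed.

\paragraph{Outline.}
Section~\ref{sec:setting} sets up the model. Section~\ref{sec:jac} linearizes \eqref{eq:lyap}, and is needed only for the dimension formula. Section~\ref{sec:mc} treats maximal classes. Section~\ref{sec:results} proves the theorems and ends with an example.

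\section{Identifiability in the stationary setting}\label{sec:setting}

This section recalls the definitions of \cite{Liu} and gives the criterion that we use.

A property holds \emph{generically} if it holds outside the zero set of a non-zero polynomial in the parameters. Such a zero set has measure zero and empty interior. If a matrix of rational functions has rank at least $r$ at one point, then it has rank at least $r$ generically, since one of its $r\times r$ minors is not identically zero.

\subsection{Problem settings}

Let $E_G$ be the number of edges of $G$, loops included. Let $\R^G$ be the $E_G$-dimensional space of $n\times n$ matrices whose $(i,j)$ entry is zero unless $i\to j$ is an edge. The set
\[
M_G=\{\Lambda\in\R^G:\rho(\Lambda)<1\}
\]
is open in $\R^G$ and contains $\frac12I$. Note that an edge may have weight zero.

For $\Lambda\in M_G$, the linear map $X\mapsto X-\Lambda^TX\Lambda$ is invertible, with inverse $Y\mapsto\sum_{m\ge0}(\Lambda^m)^TY\Lambda^m$. Thus \eqref{eq:lyap} has the unique solution
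\begin{equation}\label{eq:series}
\Sigma=\phi_G(\Lambda,\omega)=\omega\sum_{m\ge0}(\Lambda^m)^T\Lambda^m ,
\end{equation}
and $\phi_G$ is rational by Cramer's rule.

\begin{definition}
The \emph{stationary VAR(1) model} of $G$ is $\M_G=\phi_G(M_G\times\R_{>0})$. Its \emph{Jacobian} $\J_G$ is the matrix of partial derivatives of $\phi_G$, with a row for each of the $E_G+1$ parameters and a column for each $\sigma_{ij}$, $i\le j$.
\end{definition}

The \emph{dimension} of a set of symmetric matrices is the Krull dimension of its Zariski closure, that is, the greatest length of a chain of irreducible closed subsets of that closure. The image of a non-empty open subset of $\R^d$ under a rational map has dimension equal to the generic rank of the Jacobian \cite[Theorem~16.1.7]{Sul}. We use this textbook fact only to read the rank in Theorem~\ref{thm:dim} as a dimension.

\subsection{Generic identifiability and a criterion}

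\begin{definition}\label{def:iden}
A finite family of models $\M_1,\dots,\M_K$ on the same nodes is \emph{generically identifiable} if
\[
\dim(\M_p\cap\M_q)<\max\{\dim\M_p,\dim\M_q\}\qquad\text{whenever }p\ne q .
\]
\end{definition}

The following is the one-sided form of \cite[Proposition~16.1.12]{Sul}.

\begin{proposition}\label{prop:crit}
If a polynomial $f$ vanishes identically on $\M_{G'}$ but not on $\M_G$, then $\dim(\M_G\cap\M_{G'})<\dim\M_G$.
\end{proposition}

\begin{proof}
The Zariski closure $Z$ of $\M_G$ is irreducible. Indeed, if a product $gh$ of polynomials vanishes on $\M_G$, then the rational functions $g\circ\phi_G$ and $h\circ\phi_G$ have product zero on a non-empty open set, so one of them is zero. The intersection lies in the proper closed subset $Z\cap\{f=0\}$ of $Z$, and every chain in this subset can be lengthened by adding $Z$.
\end{proof}

\subsection{Main results}

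Theorem~\ref{thm:iden} states that graphs with different maximal classes are generically identifiable. It contains Theorems~3 and~4 of \cite{Liu}. Theorem~\ref{thm:dim} gives the dimension when $G$ has no \emph{reciprocal edges}, meaning no distinct $i,j$ with both $i\to j$ and $j\to i$. It is Theorem~5 of \cite{Liu}.

\section{Jacobian structure}\label{sec:jac}

We describe the rank of $\J_G$ without computing its entries. Changing $\omega$ only rescales rows of $\J_G$, so we set $\omega=1$ whenever ranks are concerned. For $\Lambda\in M_G$ and $\Sigma=\phi_G(\Lambda,1)$, define
\[
L_\Lambda(H)=H^T\Sigma\Lambda+\Lambda^T\Sigma H,\qquad H\in\R^G .
\]

\begin{lemma}\label{lem:jac}
Let $\Lambda\in M_G$.
\begin{enumerate}
\item[(a)] The rank of $\J_G$ at $\Lambda$ is the rank of the linear map $(H,\tau)\mapsto L_\Lambda(H)+\tau I$ on $\R^G\times\R$.
\item[(b)] If $G$ has no reciprocal edges and $\Lambda$ is close enough to $\frac12I$, then $L_\Lambda$ is injective.
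\item[(c)] If $\Lambda$ is singular and $L_\Lambda(H)+\tau I=0$, then $\tau=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\dot\Sigma$ be the derivative of $\phi_G$ in the direction $(H,\tau)$. Differentiating \eqref{eq:lyap} gives
\[
\dot\Sigma-\Lambda^T\dot\Sigma\Lambda=L_\Lambda(H)+\tau I ,
\]
and the left side is an invertible linear function of $\dot\Sigma$.

(b) At $\Lambda=\frac12I$ we have $L_\Lambda(H)=\frac23(H+H^T)$. Without reciprocal edges, the only skew-symmetric matrix in $\R^G$ is zero. Injectivity persists nearby by continuity.

(c) Take $y\ne0$ with $\Lambda y=0$. Then $y^TL_\Lambda(H)y=0$, so $\tau\,y^Ty=0$.
\end{proof}

\section{Maximal classes}\label{sec:mc}

This section shows that the maximal classes and the zero pattern of $\Sigma$ carry the same information.

\subsection{Definition and properties}

Let $D(r)$ be the set of nodes that can be reached from $r$ by a directed path, $r$ included. We call $r$ an \emph{ancestor} of each node of $D(r)$. Write $i\sim j$ if $i$ and $j$ have a common ancestor.

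\begin{definition}
A node $r$ is a \emph{source node} if all its ancestors lie in $D(r)$. Equivalently, no edge enters its strongly connected component from outside. The \emph{maximal classes} of $G$ are the sets $D(r)$ with $r$ a source node.
\end{definition}

Every node has a source node among its ancestors. To see this, choose an ancestor $r$ with $D(r)$ as large as possible. Any ancestor $u$ of $r$ then has $D(u)=D(r)$, so $u\in D(r)$. Applying this to a common ancestor of $i$ and $j$ gives
\begin{equation}\label{eq:sim}
i\sim j\iff\text{some maximal class contains both $i$ and $j$.}
\end{equation}

Put $\mathcal C_i=\{j:j\sim i\}$, and call a set a \emph{clique} if $j\sim j'$ for all its members $j,j'$. The next lemma is the graphical content of \cite[Proposition~3]{Liu}. For acyclic graphs the idea goes back to McMorris and Zaslavsky \cite{MZ}; see also \cite[Sections~3 and~4]{TIL}.

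\begin{lemma}\label{lem:classes}
The maximal classes are exactly those sets $\mathcal C_i$ that are cliques. In particular, the relation $\sim$ determines them.
\end{lemma}

\begin{proof}
Let $r$ be a source node. Anything reachable from an ancestor of $r$ is reachable from $r$, so $\mathcal C_r=D(r)$, and this set is a clique. Conversely, suppose that $\mathcal C_i$ is a clique, and take a source node $r$ that is an ancestor of $i$. Then $D(r)\subseteq\mathcal C_i$. Since the clique $\mathcal C_i$ contains $r$, we also have $\mathcal C_i\subseteq\mathcal C_r=D(r)$.
\end{proof}

\subsection{Maximal classes and the zeros of \texorpdfstring{$\Sigma$}{Sigma}}

We need the following form of the trek rule; compare \cite[Theorem~2]{Liu} and \cite[Corollary~3.11]{Recke}.

\begin{lemma}\label{lem:zeros}
The entry $\sigma_{ij}$ vanishes identically on $\M_G$ if and only if $i\not\sim j$.
\end{lemma}

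\begin{proof}
By \eqref{eq:series},
\[
\sigma_{ij}=\omega\sum_{m\ge0}\sum_{r=1}^n(\Lambda^m)_{ri}(\Lambda^m)_{rj},
\]
where $(\Lambda^m)_{ri}$ is the total weight of the walks of length $m$ from $r$ to $i$. If $i\not\sim j$, every term is zero. If $r$ is a common ancestor, give every edge the weight $1/(2n)$, so that $\rho(\Lambda)\le\frac12$. No term is negative. The loops extend the paths from $r$ to $i$ and to $j$ to walks of length $n$, so the term indexed by $m=n$ and $r$ is positive.
\end{proof}

\section{Identifiability results}\label{sec:results}

We first distinguish models by their maximal classes, and then compute their dimensions.

\subsection{Identifiability from maximal classes}

\begin{theorem}\label{thm:iden}
Let $G_1,G_2$ be reflexive directed graphs on $[n]$ with different sets of maximal classes, and let $\M_1,\M_2$ be their models. Then
\[
\dim(\M_1\cap\M_2)<\max\{\dim\M_1,\dim\M_2\}.
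\]
Hence every finite family of graphs with pairwise different sets of maximal classes is generically identifiable. The maximum can be replaced by the minimum in each of the following cases:
\begin{enumerate}
\item[(i)] the two models have the same dimension;
\item[(ii)] each of the two graphs has a pair of nodes that share a maximal class in that graph but not in the other.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:classes}, the two graphs have different relations $\sim$. Say that $i\sim j$ holds in $G_1$ and fails in $G_2$. By Lemma~\ref{lem:zeros}, Proposition~\ref{prop:crit} applies to $f=\sigma_{ij}$ and gives
\[
\dim(\M_1\cap\M_2)<\dim\M_1 .
\]
This proves the first assertion and case (i). In case (ii), by \eqref{eq:sim}, the same argument also applies with the graphs exchanged.
\end{proof}

\begin{remark}
Cases (i) and (ii) are Theorems~3 and~4 of \cite{Liu}. The first assertion has no hypothesis on dimensions, but it is implicit in \cite{Liu}, since models of different dimensions always satisfy Definition~\ref{def:iden}.
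\end{remark}

\subsection{Dimension for graphs without reciprocal edges}

Following \cite{Liu}, put $n_r=E_G+1$, and let $n_c'$ be the number of pairs $i\le j$ that share a maximal class.

\begin{theorem}\label{thm:dim}
If $G$ is reflexive and has no reciprocal edges, then generically
\[
\rank\J_G=\min\{n_r,n_c'\}.
\]
This number is therefore the dimension of $\M_G$.
\end{theorem}

The proof uses two lemmas. The first, which is \cite[Lemma~7]{Liu}, finds an induced subgraph $l\to a\to k$ or $l\leftarrow a\to k$. The second treats that subgraph. Two distinct nodes are \emph{adjacent} if an edge joins them in either direction.

\begin{lemma}\label{lem:triple}
Suppose that two distinct non-adjacent nodes have a common ancestor. Then there are distinct nodes $a,l,k$ such that $a\to k$ is an edge and $l$ is adjacent to $a$ but not to $k$.
\end{lemma}

\begin{proof}
Choose distinct non-adjacent nodes $k,l$, and paths to them from a common ancestor, so that the total length is as small as possible. We may assume that the path to $k$ has positive length. Let $a\to k$ be its last edge. Then $a\ne l$, because $l$ is not adjacent to $k$. Deleting this edge leaves paths to $a$ and $l$ of smaller total length, so $a$ and $l$ are adjacent.
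\end{proof}

\begin{lemma}\label{lem:three}
Let $F$ be one of the reflexive graphs $l\to a\to k$ and $l\leftarrow a\to k$. For generic $\Lambda\in M_F$, the map $(H,\tau)\mapsto L_\Lambda(H)+\tau I$ is injective on $\R^F\times\R$.
\end{lemma}

\begin{proof}
It suffices to find one such $\Lambda$. Order the nodes as $a,l,k$. Let $N$ be the $2\times2$ matrix whose only non-zero entry is a $1$ in the position of the edge between $a$ and $l$. Put $A=\frac12I+\delta N$, with $\delta>0$ so small that $L_A$ is injective for the graph induced on $\{a,l\}$. This is possible by Lemma~\ref{lem:jac}(b). With $e=(1,0)^T$, define $\Lambda\in M_F$, and write $\Sigma=\phi_F(\Lambda,1)$ and a general $H\in\R^F$ in blocks, as follows:
\[
\Lambda=\begin{pmatrix}A&e\\0&0\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}S&v\\v^T&*\end{pmatrix},\qquad
H=\begin{pmatrix}B&\alpha e\\0&\beta\end{pmatrix}.
\]
Put $s=Se$. Equation \eqref{eq:lyap} gives
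\[
S=A^TSA+I,\qquad v=A^Ts=\tfrac12s+\delta N^Ts .
\]
Thus $S$ is the stationary covariance of $A$, and by \eqref{eq:series} its entries are at least those of $I+A^TA$, which are positive. So $s$ has two non-zero entries, while $N^Ts$ has exactly one. Hence $s$ and $v$ are linearly independent.

Now suppose that $L_\Lambda(H)+\tau I=0$. Since $\Lambda$ is singular, Lemma~\ref{lem:jac}(c) gives $\tau=0$. The two upper blocks of the equation then read
\[
L_A(B)=0,\qquad B^Ts+A^T(\alpha s+\beta v)=0 .
\]
The first gives $B=0$. As $A$ is invertible, the second gives $\alpha s+\beta v=0$, so $\alpha=\beta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
The matrix $\J_G$ has $n_r$ rows. By \eqref{eq:sim} and Lemma~\ref{lem:zeros}, it has at most $n_c'$ non-zero columns. It therefore suffices to find one point at which its rank is at least $\min\{n_r,n_c'\}$.

As there are no reciprocal edges, the edges of $G$ account for exactly $E_G$ of the pairs counted by $n_c'$. If $n_c'=E_G$, the point $\Lambda=\frac12I$ will do, by Lemma~\ref{lem:jac}(a) and~(b).

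If $n_c'>E_G$, two distinct non-adjacent nodes have a common ancestor. Lemma~\ref{lem:triple} then gives an induced subgraph $F$ of the kind in Lemma~\ref{lem:three}. List its nodes first, and take
\[
\Lambda=\begin{pmatrix}\Lambda_F&0\\0&\frac12I_{n-3}\end{pmatrix}.
\]
Generic points are dense, so we can choose $\Lambda_F$ to satisfy the conclusion of Lemma~\ref{lem:three} and to be so close to $\frac12I_3$ that $L_\Lambda$ is injective, by Lemma~\ref{lem:jac}(b).

Suppose that $L_\Lambda(H)+\tau I=0$ with $H\in\R^G$. Since $F$ is induced, the upper left $3\times3$ block $H_F$ of $H$ lies in $\R^F$. By \eqref{eq:series}, $\Sigma$ is block diagonal with first block $\phi_F(\Lambda_F,1)$. The upper left block of the equation is therefore
\[
L_{\Lambda_F}(H_F)+\tau I_3=0 .
\]
This forces $\tau=0$, and then $H=0$ because $L_\Lambda$ is injective. By Lemma~\ref{lem:jac}(a), the rank of $\J_G$ at $\Lambda$ is $E_G+1=n_r$.
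\end{proof}

\subsection{Summary and illustration}

Both theorems can be applied by looking at common ancestors. Two graphs are generically identifiable as soon as some pair of nodes has a common ancestor in exactly one of them. Without reciprocal edges, the dimension is $E_G+1$ if two distinct non-adjacent nodes have a common ancestor, and $E_G$ otherwise.

\begin{example}
Consider four networks on three species, with loops not shown.
\begin{center}
\begin{tabular}{|l|l|l|c|}
\hline
Network & Edges & Maximal classes & Dimension\\
\hline\hline
Food chain & $1\to2\to3$ & $\{1,2,3\}$ & $6$\\
Two resources for $2$ & $1\to2\leftarrow3$ & $\{1,2\},\{2,3\}$ & $5$\\
Two resources for $3$ & $1\to3\leftarrow2$ & $\{1,3\},\{2,3\}$ & $5$\\
Mutual pair & $1\rightleftarrows2$ & $\{1,2\},\{3\}$ & ---\\
\hline
\end{tabular}
\end{center}
Theorem~\ref{thm:dim} gives the first three dimensions and does not apply to the last network. Theorem~\ref{thm:iden} shows from the third column alone that the family is generically identifiable.
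\end{example}

\end{document}
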